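# The Cost of Depth in Nonparametric Tree Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel belief propagation can be trained on independent samples of pairs, one sample for each edge of a tree. We determine how large these samples must be. Suppose the tree has $n$ edges and a fixed number of leaves, the evidence consists of known bounded likelihoods at the leaves, and the likelihood operators of the edges have bounded Hilbert-Schmidt norm. With $m$ pairs per edge, the unnormalized root belief can be estimated, for every bounded kernel, with error of order
$$\min\Big\{1,\ \frac1{\sqrt m}+\frac{n}{m\log(e+n^2/m)}\Big\}.$$
We prove a matching lower bound for all $n$ and $m$, using a fixed kernel and an absolute norm bound. A small constant error therefore costs order $n/\log n$ pairs per edge, even for variables with four states. The optimal algorithm runs stochastic gradient message passing at several step sizes and extrapolates to infinite step size. Under a uniform source condition of any positive order, the cost falls to order $\log n$.

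## 1 Introduction

Tree graphical models let us relate variables that have never been observed together. Given a parallel corpus for each adjacent pair in a chain of languages, for instance, we can use a document in the first language to retrieve one in the last. Song et al. (2010) carried out such inference on general domains by representing messages in a reproducing kernel Hilbert space (RKHS). They stress that their method needs data only on pairs joined by an edge, and their retrieval experiments sample each edge independently.

This convenience appears to have a price. With $m$ pairs per edge and the best regularization, their Theorem 3 bounds the relative error of a belief by $O_p(m^{-1/10}\sum_iR^{h_i})$, where $h_i$ is the depth of node $i$ and $R$ depends on the model. On a chain with $R>1$, the bound is exponential in the length. Their measured accuracy also falls as the chain grows. Later work extended the method to loopy graphs and latent trees (Song et al., 2011a,b) and found optimal rates for a single conditional embedding (Li et al., 2022). These results do not say how much of the loss with depth is unavoidable.

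In this paper, we answer that question for trees with $n$ edges and a fixed number of leaves. To isolate the effect of depth, we take the likelihoods of the evidence as known and measure the absolute error of the unnormalized belief. Joint observations of the whole tree would give error $m^{-1/2}$ at every depth. For independent pairs and bounded likelihood operators, we show that the optimal rate, in the worst case over kernels, is
$$\psi(n,m):=\min\Big\{1,\ \frac1{\sqrt m}+\frac{n}{m\log(e+n^2/m)}\Big\}.$$
Thus depth costs nothing up to $n\asymp\sqrt m$, and inference breaks down at $n\asymp m\log m$.

The lower bound (Theorem 1) applies to every estimator. The upper bound (Theorem 2) uses a new message passing algorithm, which remains accurate even when the tree has more edges than each edge has samples. We also show that this behavior occurs at an endpoint of the smoothness scale. Any uniform source condition of positive order, including a uniform version of the one in Song et al. (2010), changes the sample size needed for constant accuracy from $n/\log n$ to $\log n$ (Theorem 3).

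## 2 Inference on trees from pairs

We first define the models, and then the estimation problem.

### 2.1 Tree models and likelihood operators

Let $\mathcal T$ be a known tree with root $o$, $n\ge1$ edges and $\ell$ leaves (childless nodes). Cutting it at the nodes with several children leaves at most $2\ell$ paths, which we call *segments*. The variables $X_s$ take values in a standard Borel space $\mathcal X$, and their joint law is Markov on $\mathcal T$.

Let $k$ be a measurable kernel with $k(x,x)\le1$, separable RKHS $\mathcal F$ and feature map $\varphi$. Write $\mathcal C_s=\mathbb E[\varphi(X_s)\otimes\varphi(X_s)]$. We call $k$ *nondegenerate* if its Gram matrix on some four points is nonsingular. For each node $t$ with parent $s$, we assume
$$\mathbb P_{st}(dx,dy)=r_t(x,y)\,\mathbb P_s(dx)\mathbb P_t(dy),\qquad r_t(x,y)=\langle\varphi(x),\mathcal A_t\varphi(y)\rangle_{\mathcal F}.$$
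The cross-covariance operator is then $\mathcal C_{st}=\mathcal C_s\mathcal A_t\mathcal C_t$, so $\mathcal A_t$ is the likelihood operator of Song et al. (2010, Sec. 4.2).

For $0\le\gamma\le1$ and $B\ge1$, let $\mathcal P_\gamma(B)$ contain the models in which every edge satisfies
$$\mathcal A_t=\mathcal C_s^\gamma\,\mathcal W_t\,\mathcal C_t^\gamma,\qquad\|\mathcal W_t\|_{HS}\le B.$$
The largest class, $\mathcal P_0(B)$, asks only that $\|\mathcal A_t\|_{HS}\le B$. The case $\gamma=1/2$ is the hypothesis of their Theorem 2, with a common bound on all edges. None of these classes assumes a rate of eigenvalue decay or a lower bound on state probabilities.

### 2.2 Beliefs and minimax risk

The evidence at a leaf $v$ is a known function $g_v:\mathcal X\to[0,1]$, such as the indicator of an observed value or event. The unnormalized belief at the root is
$$\theta=\mathbb E\Big[\varphi(X_o)\prod_vg_v(X_v)\Big]\in\mathcal F.$$
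Put $T_tf(x)=\mathbb E[f(X_t)\mid X_s=x]$. Belief propagation computes $\theta=\mathbb E[\varphi(X_o)f_o(X_o)]$ from the pre-messages
$$f_v=g_v\ \text{ at leaves},\qquad f_s=\prod_{t\text{ child of }s}T_tf_t.\tag{1}$$
We observe $m$ i.i.d. pairs from each $\mathbb P_{st}$, independently across edges. Allowing randomized estimators, define
$$\mathfrak R_\gamma(\mathcal T,m)=\sup_g\ \inf_{\hat\theta}\ \sup_{\mathbb P\in\mathcal P_\gamma(B)}\mathbb E\|\hat\theta-\theta\|_{\mathcal F}.$$

The closest upper bounds that we know come from policy evaluation, which also composes estimated conditional expectations. Yin & Wang (2020) obtain the optimal leading variance for finite state spaces, once the sample size exceeds a multiple of the horizon divided by the smallest state probability. Wang et al. (2024) treat nonparametric models with densities bounded below and horizons below the square root of the sample size. We borrow from this literature the telescoping of conditional variances (see also Azar et al., 2013). For tree Ising models without external field, logarithmically many joint samples suffice for low-order marginals even when the tree is unknown (Bresler & Karzand, 2020; Boix-Adserà et al., 2021). Our tree is known, and the difficulty comes from the separate sampling of its edges.

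## 3 Rare states and the lower bound

Consider a chain that usually copies a spin, but occasionally passes through a rare state that may preserve or reverse it. To learn which, we must see that state in the samples of both adjacent edges.

A *block* is a Markov chain $(U,X,V)$ with $U,V\in\{\pm1\}$. Its parameters are weights $q_1,\dots,q_d\ge0$ and signs $\alpha_i,\beta_i$. Put $\delta=d^{-1/2}$. The middle state is $X=(I,\tau)$, where $\tau$ is a uniform sign and $I\in\{0,\dots,d\}$ is independent of $\tau$, with probabilities proportional to $(1,q_1,\dots,q_d)$.

- If $I=0$, then $U=V=\tau$.
- If $I=i\ge1$, then $U$ and $V$ are conditionally independent, with means $\delta\alpha_i\tau$ and $\delta\beta_i\tau$.

Both $U$ and $V$ are uniform, so blocks can be joined end to end. The correlation across $N$ blocks is
$$\Theta=\prod_{b=1}^N\frac{1+W_b}{1+Q_b},\qquad Q_b=\sum_iq_{bi},\quad W_b=\frac1d\sum_iq_{bi}\alpha_{bi}\beta_{bi}.\tag{2}$$
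The scaling by $\delta$ keeps the likelihood operators bounded as $d$ grows.

We draw the parameters from two priors whose low moments agree. This technique comes from the estimation of functionals on large alphabets (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016). Its closest earlier use is by Zeng et al. (2024), who prove a lower bound of order $d/(m\log m)$ for a treatment effect with $d$ covariate values. Here the small ambiguities accumulate along the chain, so a large alphabet is not needed. When $n<m$, taking $d\asymp m/n$ gives the precise logarithm in $\psi$.

**Theorem 1** *Let $\mathcal X$ be countably infinite, $k(x,y)=(1+\mathbf 1\{x=y\})/2$ and $B\ge8$. There is $c>0$, depending only on $\ell$, such that*
$$\mathfrak R_0(\mathcal T,m)\ge c\,\psi(n,m)$$
*for every tree with $n$ edges and $\ell$ leaves, and every $m\ge1$.*

*If $n\ge4\ell m$, models with at most four states per node suffice. In this range the bound holds for every nondegenerate kernel, provided $B\ge B_0(k)$, with $c$ depending also on $k$.*

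The kernel in the first assertion is a Gaussian RBF kernel restricted to an orthonormal sequence. All proofs are in the appendix.

## 4 Extrapolated belief propagation

The algorithm has two ingredients. The first is a message update whose mean is analytic in a tuning parameter. The second is a single extrapolation in that parameter, performed at the root.

### 4.1 Messages via stochastic gradients

To accommodate products of messages, we use the kernel $\bar k=(k+k^2+\dots+k^\ell)/\ell$, with RKHS $\mathcal H$ and feature map $\phi$. Put $M=m/4$. On each edge, the pairs $(x_i,y_i)$ are read at the arrival times of an independent unit-rate Poisson process on $[0,M]$. Here $x_i$ is the value at the parent.

Given a pre-message $f$ and a step size $z$, start from $u_0=0$. At the $i$th arrival, update
$$u\leftarrow u+z\,(f(y_i)-u(x_i))\,\phi(x_i).\tag{3}$$
With $u_\tau$ the iterate at time $\tau$, the outgoing message is
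$$\hat u=\frac3M\int_0^M(1-\tau/M)^2\,u_\tau\,d\tau.\tag{4}$$
This is averaged kernel stochastic gradient descent (Dieuleveut & Bach, 2016). The averaging weights determine a spectral filter, as in Neu & Rosasco (2018). We choose quadratic weights because their filter is a contraction even for complex $z$ with $\operatorname{Re}z\ge0$.

### 4.2 Extrapolation in the step size

We will show that the bias of the resulting belief is $O(n/(m|z|))$. We would therefore like a large step size, but (3) is then unstable. Instead, for $L\ge4$, we combine the beliefs at $L$ stable step sizes:
$$z_j=\frac{L+j}{24L},\qquad D=\sum_{j=1}^Lz_j,\qquad c_j\propto\frac{z_j^2}{(z_j+D)^2}\prod_{i\ne j}\frac{z_j+z_i}{z_j-z_i},\qquad\sum_jc_j=1.\tag{5}$$
This divides the bias bound by order $L$ and multiplies the noise by at most $22^L$.

Richardson extrapolation has been applied to step sizes and regularization parameters tending to zero (Dieuleveut et al., 2020; Bach, 2021). Complex analysis has been used to study optimal linear estimators in population recovery (Polyanskiy et al., 2017). In our case the extrapolation is toward $z=\infty$, and its order grows with the problem.

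> **Algorithm 1** Extrapolated belief propagation
>
> **In:** $m\ge2$ pairs per edge, evidence $g$. **Out:** Belief $\hat\theta$.
>
> 1. Reserve $\lfloor m/2\rfloor$ values of $X_o$ from one edge at the root.
> 2. Draw the Poisson processes. If any has more than $m/2$ arrivals, return $0$.
> 3. Set $L=4+\lfloor\log(e+n^2/m)/(8\log22)\rfloor$.
> 4. For each $z_j$, run (1) from the leaves upward, replacing each $T_t$ by (3)–(4). Let $\hat F(z_j)$ be the average of $\varphi(x)\hat f_o(x)$ over the reserved values.
> 5. Return the projection of $\sum_jc_j\hat F(z_j)$ onto the unit ball of $\mathcal F$.

The algorithm uses $O(Lnm^2)$ kernel evaluations, inverts no matrix, and does not need to know $B$.

**Sample complexity:** Its risk matches Theorem 1.

**Theorem 2** *There is $C$, depending only on $B$ and $\ell$, such that for every kernel as in Section 2.1, every model in $\mathcal P_0(B)$ and all evidence $g$, Algorithm 1 satisfies*
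$$\mathbb E\|\hat\theta-\theta\|_{\mathcal F}\le C\,\psi(n,m).$$

## 5 Source conditions

The models in Theorem 1 have finite support, so each satisfies every source condition with some finite constant. These constants grow as the states become rarer. A uniform bound changes the answer, because it allows each $r_t$ to be learned in supremum norm, including at unseen states.

Such estimates cannot simply be composed, since a small error on every edge may accumulate. We lower each estimate until it lies below $r_t$. Its error on a message is then controlled by the variance that the message loses across the edge. A correction in the style of doubly robust estimation (Robins et al., 1994) makes these errors summable.

Let $m_\gamma(\mathcal T,\varepsilon)$ be the least $m$ with $\mathfrak R_\gamma(\mathcal T,m)\le\varepsilon$.

**Theorem 3** *Fix $\ell$, $\gamma\in[0,1]$ and a nondegenerate kernel. For all sufficiently large fixed $B$ and sufficiently small fixed $\varepsilon>0$, as $n\to\infty$,*
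$$m_\gamma(\mathcal T,\varepsilon)\asymp\begin{cases}n/\log n,&\gamma=0,\\ \log n,&\gamma>0,\end{cases}$$
*uniformly over trees with $n$ edges and $\ell$ leaves. The upper bounds hold for every kernel as in Section 2.1 and all fixed $B$ and $\varepsilon$. The implied constants may depend on the fixed quantities.*

## 6 Conclusion

With bounded likelihood operators and a fixed number of leaves, sampling the edges separately adds a term of order $n/(m\log(e+n^2/m))$ to the optimal error. No algorithm can remove this term, and extrapolated message passing attains it. Under a uniform source condition, logarithmically many pairs per edge are necessary and sufficient for constant accuracy.

We have not optimized the dependence on $\ell$, or on $\varepsilon$ when $\gamma>0$. Our risk also does not cover relative error under very unlikely evidence, or the single-edge problem of learning the likelihood of an exact continuous observation.

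# Appendix

## A Preliminary results

The filter associated with (4) is $1-\rho$, where $\rho$ is the entire function
$$\rho(z)=\int_0^13(1-s)^2e^{-sz}\,ds.$$

**Lemma 1** *If $\operatorname{Re}z\ge0$, then $|\rho(z)|\le1$, $|z\rho(z)|\le6$ and $|1-\rho(z)|\le1$.*

**Proof** The first bound is immediate. The second follows from $z\rho(z)=3-\int_0^16(1-s)e^{-sz}ds$.

For $y>0$, integration gives $\rho(iy)=6(a-ib)/y^3$, with $a=y-\sin y$ and $b=y^2/2-1+\cos y$. Hence
$$1-|1-\rho(iy)|^2=12y^{-6}\,(ay^3-3a^2-3b^2).$$
The bracket vanishes at $0$. Since $b'=a$ and $y^2-2b=2a'$, its derivative is $y^3(1-\cos y)\ge0$. By conjugation, the third bound holds on the whole imaginary axis. As $1-\rho\to1$ at infinity in the half-plane, the maximum principle completes the proof. ■

**Lemma 2** *The weights (5) are well defined, and $\sum_j|c_j|\le22^L$. If $F$ is an entire Hilbert-space-valued function with $\|z(F(z)-\theta)\|\le a$ for $\operatorname{Re}z\ge0$, then*
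$$\Big\|\sum_jc_jF(z_j)-\theta\Big\|\le24a/L.$$

**Proof** Let
$$\Psi(z)=\frac1{(z+D)^2}\prod_j\frac{z+z_j}{z-z_j},\qquad\omega_j=\operatorname{Res}_{z_j}(z\Psi),\qquad\kappa=\sum_j\omega_j,$$
so that $c_j=\omega_j/\kappa$. Since $z\Psi\sim1/z$ at infinity, its finite residues sum to one. We have $z_j\le D/2$, so
$$1-\kappa=\operatorname{Res}_{-D}(z\Psi)=\Big(\prod_j\frac{D-z_j}{D+z_j}\Big)\Big(1+\sum_j\frac{2Dz_j}{D^2-z_j^2}\Big)\le e^{-2}\Big(1+\frac83\Big)<\frac12.$$
Thus $\kappa>1/2$, and
$$\sum_j|c_j|\le\sum_j\frac{(4L)^{L-1}}{(j-1)!(L-j)!}=\frac{(8L)^{L-1}}{(L-1)!}\le(8e)^L.$$

Now integrate $z(F(z)-\theta)\Psi(z)$ around a large half-disk in the right half-plane. The residues sum to $\kappa(\sum_jc_jF(z_j)-\theta)$, and the contribution of the arc tends to zero. On the axis, $|\Psi(iy)|=(y^2+D^2)^{-1}$. The required norm is therefore at most $a/(2\kappa D)\le24a/L$. ■

## B Proof of Theorem 1

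We reduce the problem to estimating (2), and then construct two priors that separate $\Theta$ but generate nearly the same data.

**Part 1: Reduction.** Some segment has $p\ge n/(2\ell)$ edges. Place
$$N=\min\{\lfloor p/2\rfloor,\lfloor m\log m\rfloor\}$$
consecutive blocks on it, and let every other edge copy a spin. Identify the spin $\tau$ with the state $(0,\tau)$, and the states with distinct points of $\mathcal X$. Take $g=\mathbf 1_{\{+1\}}$ at one leaf below the blocks, and $g=1$ at the others. Then
$$\theta=\tfrac14(1+\Theta)\varphi(+1)+\tfrac14(1-\Theta)\varphi(-1).$$
Since $\|\varphi(+1)-\varphi(-1)\|=1$, it suffices to bound the risk of estimating $\Theta$.

Each edge of a block has ratio $1+u\,a(x)$, where $u$ is the spin, $a(x)$ is its conditional mean, and $\|a\|_{\ell^2}^2=2+2d\delta^2=4$. For our kernel, $\|1\|_{\mathcal F}\le\sqrt2$ and $\|f\|_{\mathcal F}\le\sqrt2\|f\|_{\ell^2}$. Hence $\|\mathcal A_t\|_{HS}\le2+4\sqrt2<8$. Spin edges with ratio $1+\vartheta uv$, $|\vartheta|\le1$, satisfy the same bound.

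First omit the blocks, and use one spin edge with $\vartheta\in\{0,1/(2\sqrt m)\}$. The two data laws have $\chi^2$ divergence at most $e^{1/4}-1$, so the two-point method gives risk at least $cm^{-1/2}$.

Put $x=N^2/m$. If $x$ is bounded by an absolute constant, then either $m$ is bounded or $n=O(\ell\sqrt m)$, and we are done. We may thus assume that $x$ is sufficiently large. Then $m$ is large too, because $x\le m\log^2m$. Set
$$d=\lceil m/N\rceil,\qquad K=\lceil\log_2(2+x)\rceil,\qquad\lambda_*=\frac1{128K}.$$
We have $K\le m$. Also $N\le Km$, since $N\ge m$ implies $K\ge\log m$.

**Part 2: The priors.** For $0\le j\le K$, let $y_j=\lambda_*+\frac K{32}\sin^2\frac{j\pi}{2K}$, so that $4j^2\lambda_*\le y_j\le5K/128$. Define a signed measure on these points by
$$\nu(\{y_j\})=(-1)^j\epsilon_j\,\lambda_*^2/y_j^2,$$
where $\epsilon_0=\epsilon_K=1/2$ and the other $\epsilon_j$ equal one. Its total variation is at most $1/2+\sum_{j\ge1}(16j^4)^{-1}<1$. Moreover,
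$$\int\lambda\,d\nu\ge\frac{\lambda_*}4,\quad\int\lambda\,d|\nu|\le\lambda_*,\quad\int\lambda^2d|\nu|=K\lambda_*^2,\quad\int\lambda^{l+2}d\nu=0\ \ (0\le l<K).\tag{6}$$
The first bound is the alternating series estimate, and the second uses $1/2+\pi^2/24<1$. The last identity holds because $y_j$ is affine in $\cos(j\pi/K)$, and $\sum_j(-1)^j\epsilon_j\cos(lj\pi/K)=0$ for $0\le l<K$.

Complete $|\nu|$ to a probability measure $\mu$ by adding mass at zero. Under the prior $\Pi_\pm$, independently for each block and each $i\ge1$, draw $\lambda\sim\mu$ and an independent uniform sign $\alpha$. Set
$$q=\lambda/(2m),\qquad\beta=\pm\alpha\operatorname{sign}\nu(\{\lambda\}),$$
with the sign taken to be $1$ at zero.

**Part 3: The data laws are close.** Replace the sample on each block edge by an independent Poisson sample of mean size $2m(1+Q_b)$. Except with probability $2Ne^{-m/4}\le0.1$, all these samples contain at least $m$ pairs, and the original estimator can be run on their first $m$ pairs.

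The observations with $I=0$, the signs $\tau$ and the copying edges carry no information. What remains, independently for each of the $Nd$ rare indices, is a string of values of $U\tau$ and a string of values of $V\tau$. Their lengths are independent Poisson$(\lambda)$ variables, and their entries have means $\delta\alpha$ and $\delta\beta$.

For a sign string $a$ of length $i$, let $P_\pm(a)=\prod_l(1\pm\delta a_l)/2$. Put $G=(P_++P_-)/2$ and $H=(P_+-P_-)/2$. Omitting terms with $G=0$, Cauchy-Schwarz gives
$$\sum_a\frac{H(a)^2}{G(a)}=1-\sum_a\frac{P_+P_-}G\le1-\Big(\sum_a\sqrt{P_+P_-}\Big)^2=1-(1-\delta^2)^i\le i\delta^2.$$
Under $\Pi_\pm$, strings $a,b$ of lengths $i,j$ have probability
$$p_\pm(a,b)=\mu_{ij}G(a)G(b)\pm\nu_{ij}H(a)H(b),\qquad\nu_{ij}=\int\frac{e^{-2\lambda}\lambda^{i+j}}{i!\,j!}\,d\nu,$$
where $\mu_{ij}\ge|\nu_{ij}|$ is defined in the same way from $\mu$. Therefore
$$\sum(\sqrt{p_+}-\sqrt{p_-})^2\le\sum\frac{(p_+-p_-)^2}{p_++p_-}\le2\delta^4\sum_{i,j}ij\,|\nu_{ij}|.$$
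Expanding $e^{-2\lambda}$ and applying (6),
$$\sum_{i,j}ij\,|\nu_{ij}|\le\sum_{l\ge0}\frac{4^l}{l!}\Big|\int\lambda^{l+2}d\nu\Big|\le K\lambda_*^2\sum_{l\ge K}\Big(\frac{5e}{32}\Big)^l\le2^{1-K}K\lambda_*^2.$$
Squared Hellinger distance is subadditive over products. For the full data it is at most $(N/d)2^{-K}/4096\le1/4096$, since $N/d\le x$. The total variation distance is thus at most $1/64$.

**Part 4: The targets are separated.** Let $Z=\log\Theta$ and $\Delta=N\lambda_*/(8m)$. We have $|W_b|\le5K/(256m)\le1/2$. By (6) and Jensen's inequality,
$$\pm\mathbb E_\pm W_b\ge\frac{\lambda_*}{8m},\qquad\mathbb E_\pm W_b^2\le\mathbb Eq^2=\frac{K\lambda_*^2}{4m^2}=\frac{\lambda_*}{512m^2}.$$
The law of $Q_b$ is the same under both priors. Since $|\log(1+w)-w|\le w^2$ for $|w|\le1/2$, it follows that $\mathbb E_+Z-\mathbb E_-Z\ge\Delta$.

The function $\log(1+w)$ is 2-Lipschitz for $w\ge-1/2$ and 1-Lipschitz for $w\ge0$. Using independence, $N\le Km$ and $N\ge\sqrt x$, we obtain
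$$\mathbb E_\pm|Z|\le\frac{3Nd\lambda_*}{2m}\le1,\qquad\frac{\operatorname{Var}_\pm Z}{\Delta^2}\le\frac{10Nd\,\mathbb Eq^2}{\Delta^2}=\frac{160dK}N\le160K\Big(\frac1x+\frac1{\sqrt x}\Big).$$
For large $x$, under either prior, $Z$ is within $\Delta/4$ of its mean with probability at least $0.9$. As $\Delta\le1$, the corresponding intervals for $\Theta$ are at least $e^{-2}\Delta/2$ apart.

Threshold an estimator $\hat\Theta$ at the middle of this gap. The two error probabilities of this test sum to at least $63/64$. Atypical values of $Z$ and short samples account for at most $0.4$ of the sum. Under one of the priors, therefore, $|\hat\Theta-\Theta|\ge e^{-2}\Delta/4$ with probability at least $1/4$. The risk is at least $cN/(Km)$.

If $N=\lfloor m\log m\rfloor$, this is bounded below by a positive constant. Otherwise $n/(8\ell)\le N\le n$, and it is at least $c_\ell\,n/(m\log(e+n^2/m))$. Together with Part 1, this proves the first assertion.

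If $n\ge4\ell m$, then $N\ge m$ in Parts 2–4, so $d=1$ and four states suffice. For a nondegenerate kernel, place them at four points with nonsingular Gram matrix. Functions bounded by one on these points have interpolants of uniformly bounded RKHS norm, and $\varphi(+1)\ne\varphi(-1)$. Only the constants in Part 1 change. ■

## C Proof of Theorem 2

Constants $C$ depend only on $B$ and $\ell$. Until Part 4, we suppose that a fresh pair is available at every Poisson arrival. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ for the $L^2$ norm and inner product at the relevant node, and complexify spaces when $z$ is complex.

The sum and product rules for reproducing kernels (Aronszajn, 1950) give
$$\|a_1\cdots a_j\|_{\mathcal H}\le\sqrt\ell\,\prod_i\|a_i\|_{\mathcal F}\qquad(1\le j\le\ell).\tag{7}$$
Let $\Sigma_s=\mathbb E[\phi(X_s)\otimes\phi(X_s)]$. For $u\in\mathcal H$, we have $\|u\|_2=\|\Sigma_s^{1/2}u\|_{\mathcal H}$ and $\|u\|_\infty\le\|u\|_{\mathcal H}$.

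Define the seminorm $|f|_s=\|\mathbb E[\varphi(X_s)f(X_s)]\|_{\mathcal F}$, and represent $T_tf$ by $\mathcal A_t\mathbb E[\varphi(X_t)f(X_t)]\in\mathcal F$. Then
$$|f|_s\le\|f\|_2,\qquad\|T_tf\|_{\mathcal F}\le B|f|_t,\qquad|u|_s\le\sqrt\ell\,\|\Sigma_su\|_{\mathcal H}.\tag{8}$$
For $t$ with parent $s$, put $S_t(z)=(I-\rho(zM\Sigma_s))T_t$. When $\operatorname{Re}z\ge0$, Lemma 1 and the spectral theorem give
$$\|S_t(z)f\|_2\le\|T_tf\|_2\le\|f\|_2,\qquad\|S_t(z)f\|_{\mathcal H}\le C|f|_t.\tag{9}$$

**Part 1: One edge.** Fix $f\in L^2(\mathbb P_t)$ and $z\in[1/24,1/12]$, and drop the node subscripts. Let $h=Tf$, $\sigma^2=\|f\|_2^2-\|h\|_2^2$ and $\xi=\hat u-S(z)f$. We claim that $\mathbb E\xi=0$ and
$$\mathbb E\|\xi\|_2^2\le\frac{\sigma^2}2+\frac{C\|f\|_2^2}M,\qquad\mathbb E\|\Sigma\xi\|_{\mathcal H}^2\le\frac{C\sigma^2}M+\frac{C\|f\|_2^2}{M^2},\tag{10}$$
$$\sup_x\mathbb E\,\hat u(x)^2\le C\|f\|_2^2,\qquad\sup_{\|w\|_2\le1}\mathbb E\langle w,\xi\rangle_2^2\le\frac{C\|f\|_2^2}M.\tag{11}$$

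Each update is a contraction followed by the addition of $zf(y_i)\phi(x_i)$. Hence $\sup_\tau\|u_\tau\|_{\mathcal H}$ is square integrable. Compensating the jumps in (3) gives
$$du_\tau=z\Sigma(h-u_\tau)\,d\tau+z\,dN_\tau.$$
Here $N$ is a square-integrable martingale with expected covariance rate
$$\Omega_\tau=\mathbb E\big[(f(Y)-u_\tau(X))^2\,\phi(X)\otimes\phi(X)\big],$$
where $(X,Y)$ is a fresh pair. Solving the linear equation and averaging yields $\mathbb Eu_\tau=(I-e^{-z\tau\Sigma})h$ and
$$\xi=\int_0^MQ_\tau\,dN_\tau,\qquad Q_\tau=\frac{3z}M\int_\tau^M(1-\tau'/M)^2e^{-z(\tau'-\tau)\Sigma}\,d\tau'.$$
In particular $\mathbb E\xi=0$. The positive operator $Q_\tau$ commutes with $\Sigma$, and satisfies $\|Q_\tau\|\le z$ and $\|\Sigma Q_\tau\|\le3/M$.

Put $e_\tau=\mathbb E\|u_\tau-h\|_2^2$. Expanding the square in one update gives
$$\frac d{d\tau}\mathbb E\|u_\tau-h\|_{\mathcal H}^2\le-2ze_\tau+z^2(\sigma^2+e_\tau).$$
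After integration, we find
$$\int_0^M\operatorname{tr}\Omega_\tau\,d\tau\le\int_0^M(\sigma^2+e_\tau)\,d\tau\le2M\sigma^2+\|h\|_{\mathcal H}^2/z.$$
By the martingale isometry, the two expectations in (10) are at most $3z/M$ and $9/M^2$ times this quantity, respectively. Since $6z\le1/2$ and $\|h\|_{\mathcal H}\le C\|f\|_2$, this proves (10).

Let $V=\sup_{\tau,x}\mathbb E\,u_\tau(x)^2<\infty$. Since $r_t\le B$, we have $\mathbb E[f(Y)^2\mid X]\le B\|f\|_2^2$, and so $\Omega_\tau\preceq2(B\|f\|_2^2+V)\Sigma$. Also $z^2\int_0^\tau\Sigma e^{-2zs\Sigma}ds\preceq(z/2)I$. The isometry applied to $u_\tau(x)$ gives
$$V\le\|h\|_{\mathcal H}^2+z(B\|f\|_2^2+V).$$
Thus $V\le C\|f\|_2^2$, and Jensen's inequality gives the first bound in (11).

For the second, the polar decomposition of the inclusion $\mathcal H\to L^2$ gives $\mathbb E[w(X)\phi(X)]=\Sigma^{1/2}w'$ with $\|w'\|_{\mathcal H}\le1$. As $\Omega_\tau\preceq C\|f\|_2^2\Sigma$,
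$$\mathbb E\langle w,\xi\rangle_2^2\le C\|f\|_2^2\int_0^M\|\Sigma Q_\tau w'\|_{\mathcal H}^2\,d\tau\le C\|f\|_2^2/M.$$

**Part 2: The mean belief.** Define $f_s^z$ by (1), with $S_t(z)$ in place of $T_t$. Let $F(z)=\mathbb E[\varphi(X_o)f_o^z(X_o)]$. This function is entire. By Part 1 and the independence of the edges, $F(z_j)=\mathbb E\hat F(z_j)$. We show that
$$\|z(F(z)-\theta)\|_{\mathcal F}\le Cn/M\qquad(\operatorname{Re}z\ge0).\tag{12}$$

By (9), $L^2$ norms do not increase along a segment. At a branching node, each incoming message has supremum norm at most $C$ times the $L^2$ norm of its pre-message. There are fewer than $\ell$ branching nodes, so $\|f_s^z\|_2\le C$ at every node.

For $z\ne0$, put $\zeta=1/(M|z|)$, $h_t=T_tf_t^z$ and $b_t=\rho(zM\Sigma_s)h_t$. The message from $t$ is $h_t-b_t$, and Lemma 1 gives
$$\|h_t\|_{\mathcal F}+\|b_t\|_{\mathcal H}\le C,\qquad\|\Sigma_sb_t\|_{\mathcal H}\le C\zeta,\qquad\|b_t\|_2^2\le C\zeta.$$
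With products over the children of a non-leaf node $s$, it follows that
$$\Big|\prod_t(h_t-b_t)-\prod_th_t\Big|_s\le C\zeta.\tag{13}$$
To see this, expand the product and integrate against $a$ in the unit ball of $\mathcal F$. A term with exactly one factor $b_t$ is bounded by $\|\Sigma_sb_t\|_{\mathcal H}\|a\prod_{t'\ne t}h_{t'}\|_{\mathcal H}$, to which (7) applies. For a term with at least two such factors, bound two in $L^2$ and the rest in supremum norm.

Let $d_t=\|h_t-T_tf_t\|_2$, which vanishes at leaves. If a non-root node $s$ has a single child $t$, then (8), (13) and the contractivity of $T_s$ give $d_s\le d_t+C\zeta$. If it has several children, they give $d_s\le C\sum_td_t+C\zeta$. The latter bound also holds for $\|F(z)-\theta\|_{\mathcal F}$ at the root. Each error is multiplied by $C$ at most $\ell$ times, which proves (12).

**Part 3: The variance.** Fix $z=z_j$, and let $\Gamma$ denote any bound of the form $Ce^{Cn/M}$. For a random function $\hat f$, define
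$$v(\hat f)=\sup_{\|w\|_2\le1}\operatorname{Var}\langle w,\hat f\rangle_2.$$
Number the nodes of a segment $0,\dots,p$ from the bottom. Let $\hat f_0$ be its input pre-message, and write its successive messages as $\hat f_i=S_i\hat f_{i-1}+\xi_i$. The $\xi_i$ are martingale differences. Put $a_i=\mathbb E\|\hat f_i\|_2^2$ and $\sigma_i^2=a_{i-1}-\mathbb E\|T_i\hat f_{i-1}\|_2^2$. By (9) and (10),
$$a_i\le(1+C/M)\,a_{i-1}-\sigma_i^2/2.$$
Hence $\max_ia_i+\sum_i\sigma_i^2\le\Gamma a_0$.

The terms in
$$\hat f_p-\mathbb E\hat f_p=S_p\cdots S_1(\hat f_0-\mathbb E\hat f_0)+\sum_{i=1}^pS_p\cdots S_{i+1}\xi_i$$
are uncorrelated. For $i<p$, (8) and (9) bound the $L^2$ norm of the $i$th summand by $C\|\Sigma_i\xi_i\|_{\mathcal H}$. By (10), these summands have total second moment at most $\Gamma a_0/M$. Applying (11) to the last edge, we obtain
$$v(\hat f_p)\le v(\hat f_0)+\Gamma a_0/M,\qquad\sup_x\mathbb E\hat f_p(x)^2\le\Gamma a_0.$$

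Messages $\hat u_t$ that meet at a node are independent. Their pointwise second moments therefore multiply, and the Efron-Stein inequality gives
$$v\Big(\prod_t\hat u_t\Big)\le\sum_tv(\hat u_t)\prod_{t'\ne t}\sup_x\mathbb E\,\hat u_{t'}(x)^2.$$
Induction over the at most $2\ell$ segments now yields $\mathbb E\|\hat f_o\|_2^2\le\Gamma$ and $v(\hat f_o)\le\Gamma/M$.

An orthonormal basis $(e_i)$ of $\mathcal F$ has $\sum_i\|e_i\|_2^2=\mathbb Ek(X_o,X_o)\le1$. The reserved root values are independent of $\hat f_o$, so
$$\mathbb E\|\hat F(z)-F(z)\|_{\mathcal F}^2\le\frac{\mathbb E\|\hat f_o\|_2^2}{\lfloor m/2\rfloor}+\sum_i\operatorname{Var}\langle e_i,\hat f_o\rangle_2\le\frac\Gamma m.\tag{14}$$

**Part 4: Extrapolation.** Step 2 of the algorithm returns zero with probability at most $ne^{-m/12}$. Since $\|\theta\|\le1$, the final projection does not increase the error, and the error is always at most $2$. Lemma 2, (12) and (14) give
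$$\mathbb E\|\hat\theta-\theta\|_{\mathcal F}\le\frac{C\,22^Le^{C_1n/m}}{\sqrt m}+\frac{Cn}{mL}+ne^{-m/12},$$
where $C_1$ depends only on $B$ and $\ell$.

Put $\Lambda=e+n^2/m$. If $C_1n/m>\frac18\log\Lambda$, then $\psi$ is bounded below by a constant and the theorem holds. Otherwise $n\le Cm^2$, so the third term is at most $Cm^{-1/2}$. The second is at most $Cn/(m\log\Lambda)$. The first is at most
$$\frac{C\Lambda^{1/4}}{\sqrt m}\le\frac{C\Lambda^{1/2}}{\sqrt m\,\log\Lambda}\le C\Big(\frac1{\sqrt m}+\frac n{m\log\Lambda}\Big).\qquad■$$

## D Proof of Theorem 3

For $\gamma=0$, Theorem 2 shows that a large multiple of $n/\log n$ suffices. If $m\le n/\log n$ and $n$ is large, then $n\ge4\ell m$ and $\psi\ge1/3$, so Theorem 1 gives the converse. Assume from now on that $\gamma>0$.

**Part 1: The lower bound.** Let every node be uniform on three points, labeled $1,2,3$, with linearly independent features. On a segment of length $p\ge n/(2\ell)$, let each edge independently apply the identity or the transposition $(1\,2)$, with equal probabilities. All other edges copy. The covariance operator is invertible on the span of the three features, so these models lie in $\mathcal P_\gamma(B)$ for large $B$.

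Take $g=\mathbf 1_{\{1\}}$ at one leaf below the segment, and $g=1$ elsewhere. Then $\theta$ is $\varphi(1)/3$ or $\varphi(2)/3$, according to the parity of the number of transpositions. If $3^m\le p$, then with probability at least $1-e^{-1}$ some edge of the segment shows only state $3$. On this event the parity is uniform given the data. The risk is therefore at least $(1-e^{-1})\|\varphi(1)-\varphi(2)\|/6$.

**Part 2: Pilot estimates.** Fix a small $\eta\le1/16$ and put $J=\lceil1/\eta\rceil$. Below, $C$ depends only on $B$ and $\ell$, while $c>0$ may also depend on $\eta$ and $\gamma$. We take $m$ large in terms of these quantities. Split each edge's sample into five batches of size $\lfloor m/5\rfloor$.

From the first batch, compute the estimator of Song et al. (2010),
$$\hat{\mathcal A}_t=(\hat{\mathcal C}_s+\lambda I)^{-1}\hat{\mathcal C}_{st}(\hat{\mathcal C}_t+\lambda I)^{-1},\qquad\lambda=(\eta/(4B))^{1/\gamma}.$$
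Since $\|\lambda(\mathcal C_s+\lambda I)^{-1}\mathcal C_s^\gamma\|\le\lambda^\gamma$, its population version is within $2B\lambda^\gamma=\eta/2$ of $\mathcal A_t$ in Hilbert-Schmidt norm. By the resolvent identity, the remaining error is at most $3\lambda^{-3}$ times the largest error of the three empirical covariance operators. McDiarmid's inequality shows that $\|\hat{\mathcal A}_t-\mathcal A_t\|_{HS}\le\eta$ on all edges, except with probability $3ne^{-cm}$. Condition on pilots with this property.

Put $\tilde r(x,y)=(\langle\varphi(x),\hat{\mathcal A}\varphi(y)\rangle-\eta)_+$, dropping the edge subscript. Almost everywhere, $0\le\tilde r\le r$ and $r-\tilde r\le2\eta$. Hence $Z(x)=\int\tilde r\,d\mathbb P_t$ and $Z'(y)=\int\tilde r\,d\mathbb P_s$ lie in $[1/2,1]$. Define
$$Uf(x)=\int\frac{\tilde r(x,y)}{Z(x)}f(y)\,\mathbb P_t(dy),\qquad Vf(x)=\int\frac{\tilde r(x,y)}{Z'(y)}f(y)\,\mathbb P_t(dy),$$
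and $\mathcal D(f)=\|f\|_2^2-\|Tf\|_2^2$. We have
$$(U-T)f(x)=-Z(x)^{-1}\int(r-\tilde r)(x,y)\,\big(f(y)-Tf(x)\big)\,\mathbb P_t(dy).$$
Apply Cauchy-Schwarz, using both $r-\tilde r\le2\eta$ and $r-\tilde r\le r$. The same argument applies to $V^*-T^*$ with the endpoints exchanged. With $E=V-T$, this gives
$$\|(U-T)f\|_2^2\le8\eta\,\mathcal D(f),\qquad EE^*\preceq8\eta\,(I-TT^*).\tag{15}$$

**Part 3: Corrected messages.** For now, extend the remaining batches to infinite i.i.d. sequences. Attach independent uniform variables $\upsilon_i\in[0,1]$ to the child values $y_i$ in the second batch. Let $\hat Uf(x)$ be the average of $f(y_i)$ over the first $J$ indices with $B\upsilon_i\le\tilde r(x,y_i)$. This is rejection sampling from the density $\tilde r/Z\le2r$. By (15),
$$\mathbb E\|(\hat U-T)f\|_2^2\le(8\eta+2/J)\,\mathcal D(f)\le10\eta\,\mathcal D(f).$$

Number a segment $0,\dots,p$ from the bottom, with edge $j$ joining nodes $j-1$ and $j$. Condition on an input $\hat f_0$ with values in $[0,1]$. Set $\mu_0=0$, and define
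$$\hat f_j=\hat U_j\hat f_{j-1}+\chi_j,\qquad\mu_j=(T_j-\hat U_j)\hat f_{j-1},$$
where $\chi_1=0$ and the other corrections are as follows.

For $j\ge2$, take $J$ pairs $(y_i,y_i')$ from the third batch of edge $j-1$. For each $i$, read fresh values $x$ of $X_j$ from the fourth batch of edge $j$, accepting each with probability $\tilde r_j(x,y_i)/B$. Let $B\kappa_i$ be the number of trials up to and including the first acceptance. Given the pair, $\kappa_i$ has mean $1/Z_j'(y_i)$ and second moment at most $8$. Set
$$\chi_j=\frac1J\sum_{i=1}^J\kappa_i\,\big(\hat f_{j-2}(y_i')-\hat U_{j-1}\hat f_{j-2}(y_i)\big)\,\tilde r_j(\cdot,y_i).$$
Then $\chi_j=V_j\mu_{j-1}+\xi_j$, where $\xi_j$ is centered given the earlier steps. With $\sigma_j^2=\mathbb E\mathcal D_j(\hat f_{j-1})$ and $\sigma_0=0$, we have
$$\mathbb E\|\mu_j\|_2^2\le10\eta\,\sigma_j^2,\qquad\mathbb E\|\xi_j\|_2^2\le C\eta\,\sigma_{j-1}^2.\tag{16}$$
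All these moments are finite, by induction.

**Part 4: Stability.** The sums $G_j=\hat f_j+\mu_j$ satisfy
$$G_j=T_jG_{j-1}+E_j\mu_{j-1}+\xi_j.\tag{17}$$
Since $T^*T-(T^*T)^2\preceq I-T^*T$, (15) gives $\|E^*TG\|_2^2\le\mathcal D(G)/2$. Expanding the square,
$$\|TG+E\mu\|_2^2\le\|G\|_2^2-\tfrac12\mathcal D(G)+2\|\mu\|_2^2.$$
Put $\bar\sigma^2=\sum_j\sigma_j^2$. Summing along (17) and using (16) gives $\sum_j\mathbb E\mathcal D_j(G_{j-1})\le2+C\eta\bar\sigma^2$. Also $\mathcal D_j(\hat f_{j-1})\le2\mathcal D_j(G_{j-1})+2\|\mu_{j-1}\|_2^2$. Hence $\bar\sigma^2\le4+C\eta\bar\sigma^2$, and $\bar\sigma^2\le8$ when $\eta$ is small.

The error $G_j-T_j\cdots T_1\hat f_0$ also obeys (17), starting from zero. By (15), $TT^*+EE^*\preceq I$, so $\|TG+E\mu\|_2^2\le\|G\|_2^2+\|\mu\|_2^2$ for all $G$ and $\mu$. Summing once more, and then subtracting $\mu_p$, we obtain
$$\mathbb E\|\hat f_p-T_p\cdots T_1\hat f_0\|_2^2\le C\eta,$$
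whatever the length $p$.

Clip each segment's output to $[0,1]$, and multiply the outputs at branching nodes. The true messages lie in $[0,1]$, so the $L^2$ errors add over the segments. Averaging $\varphi(x)\hat f_o(x)$ over the fifth batch of one root edge gives risk at most $C(\sqrt\eta+m^{-1/2})$.

It remains to check that the finite batches suffice. Every acceptance probability is at least $1/(2B)$. On each edge, require that the fourth batch supply its $J$ waiting times. Require also that the second batch supply $J$ acceptances at every parent value observed in another non-pilot batch, of this edge or an adjacent one. There are at most $(\ell+1)m$ such values, and each is independent of that second batch. By a binomial tail bound, all requirements hold except with probability $Cnme^{-cm}$.

When they hold, evaluation from the root downward uses only observed pairs. If a batch runs out, return zero. The output always lies in the unit ball, so the total risk is at most
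$$C\big(\sqrt\eta+m^{-1/2}+nme^{-cm}\big).$$
Choosing $\eta$ small in terms of $\varepsilon$, and then $m$ a large multiple of $\log(2n)$, completes the proof. ■
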